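# The Complexity of Partially Ordered Hierarchies of Piecewise Affine Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

We consider $m$ monotone variational inequalities on a polytope, ranked by a partial order, each posed over the common solutions of those below it. For rational piecewise affine data, we show that the worst-case cost of this problem is determined, up to a polynomial, by the number $\chi$ of maximal chains among the inequalities that are not required to be paramonotone. An exact solution can be found in time polynomial in $\chi$ and the size of the data. Conversely, for every order, finding a point within distance $1/3$ of the solution set takes $\chi/m^{O(1)}$ operator evaluations, even with randomization. It takes $\chi/m^{O(1)}$ steps of a deterministic Turing machine even for explicit affine data. These bounds use no complexity conjecture. In particular, the problem for affine hierarchies of unbounded depth with two inequalities at each level is EXPTIME-complete.

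## 1. Introduction and Formulations

Let $\mathbb R^n$ carry the usual inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For a closed convex set $Q$ and a mapping $A$, the solution set of the variational inequality problem is

$$\mathrm{VI}(Q,A)=\{x\in Q:\langle Ax,y-x\rangle\ge0,\ \forall y\in Q\}.\tag{1.1}$$

The mapping $A$ is monotone if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$. It is paramonotone if, in addition, equality implies $Ax=Ay$. Gradients of convex functions, strongly monotone mappings, and the mappings $I-V$ with $V$ nonexpansive are paramonotone. Nonzero skew-symmetric matrices, which describe zero-sum games, are monotone but not paramonotone.

Yamada [1] studied variational inequalities over fixed point sets. For nonexpansive $T,V:C\to C$, Moudafi and Maingé [2] and Xu [3] treated the hierarchical problem $\mathrm{VI}(\mathrm{Fix}(T),I-V)$. Iiduka [4] added a third level. Ceng, Ansari, and Wen [5] gave a viscosity method, convergent under a qualification condition, for the triple hierarchical problem of finding

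$$x^*\in\mathrm{VI}\big(\mathrm{VI}(\mathrm{Fix}(T),I-V),\ \mu F-\gamma f\big),\tag{1.2}$$

where $\mu F-\gamma f$ is strongly monotone.

Related work allows more levels [6], merely monotone operators [7, 8], or several inequalities of equal rank that must be solved together [9]. All solution sets remain convex under these extensions, and a single Lipschitz monotone inequality can be solved to high accuracy in polynomial time; see [10] and its references. We ask which combinations of the three extensions remain tractable.

Let $\mathcal H$ be a partially ordered set with $m$ elements, and let $C\subset\mathbb R^n$ be a nonempty polytope. For each $p\in\mathcal H$, let $A_p:\mathbb R^n\to\mathbb R^n$ be continuous and monotone. Define

$$C_p=C\cap\bigcap_{q<p}S_q,\qquad S_p=\mathrm{VI}(C_p,A_p),\qquad S=\bigcap_{p\in\mathcal H}S_p.\tag{1.3}$$

We call (1.3) a *hierarchy* and consider the problem of finding a point of $S$. The hierarchy is *solvable* if $S\ne\emptyset$.

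A *shape* is a pair $(\mathcal H,\mathcal G)$ with $\mathcal G\subset\mathcal H$. A hierarchy has this shape if $A_p$ is paramonotone for every $p\notin\mathcal G$. We put

$$\chi=\text{the number of maximal chains of }\mathcal G\text{ in the induced order},\tag{1.4}$$

with $\chi=1$ if $\mathcal G=\emptyset$. Note that $\chi\le2^m$.

A polyhedron has *complexity* at most $L$ if it is defined by rational inequalities, in any number, each of encoding length at most $L$. A hierarchy is *piecewise affine of complexity $L$* if the following hold.

- The polytope $C$ is given by a rational system of encoding length at most $L$.
- For each $p$, finitely many full-dimensional polyhedra of complexity at most $L$ cover $\mathbb R^n$. On each of them, $A_p$ is an affine map of encoding length at most $L$, called a *piece* of $A_p$.

A method receives the shape, $C$, and $L$, and may evaluate the operators. It is not given the pieces, which may be exponentially many. In an *affine hierarchy*, each $A_p$ is an explicitly given rational affine map.

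*Example 1.1.* Since $\mathrm{Fix}(T)=\mathrm{VI}(C,I-T)$, problem (1.2) has the shape of a three-element chain with $\mathcal G=\emptyset$. Next, consider $j$ levels with two monotone inequalities at each level:

$$Z_0=C,\qquad Z_i=\mathrm{VI}(Z_{i-1},A_i)\cap\mathrm{VI}(Z_{i-1},A_i'),\quad i=1,\dots,j.\tag{1.5}$$

Here $m=2j$ and $\chi=2^j$. If every $A_i'$ is required to be paramonotone, then $\chi=1$. The product order on $\mathcal G=\mathcal H=\{1,\dots,j\}\times\{1,2\}$ has the same size and width as (1.5), and nearly the same depth, but $\chi=j$.

In this paper, we show that piecewise affine hierarchies can be solved exactly in time polynomial in $m,n,L$, and $\chi$ (Theorem 3.4). We then show that, up to a polynomial, this dependence on $\chi$ is necessary for every shape (Theorems 3.6 and 3.7). Thus the piecewise affine hierarchies with shapes in a given class can be solved in polynomial time if and only if $\chi$ is polynomially bounded on that class. For affine data, (1.5) is EXPTIME-complete.

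## 2. Preliminaries

For a convex set $X$, we write $\operatorname{aff}X$ for its affine hull, $\operatorname{ri}X$ for its relative interior, and $\operatorname{par}X$ for the linear space parallel to $\operatorname{aff}X$. The metric projection onto a closed convex set $X$ is $P_X$. Faces are always nonempty. If $Y$ is a face of a polyhedron $K$, then $N_K(Y)$ is the normal cone of $K$ at the points of $\operatorname{ri}Y$.

**Lemma 2.1** (see [11, 12]). *Let $Q$ be nonempty, compact, and convex, and let $A$ be monotone and $\kappa$-Lipschitzian on $\mathbb R^n$, with $\kappa>0$.*

(a) *$\mathrm{VI}(Q,A)$ is nonempty, compact, and convex. Its points $x$ satisfy $\langle Ay,y-x\rangle\ge0$ for all $y\in Q$.*

(b) *$\langle Ax,y-x\rangle=0$ for all $x,y\in\mathrm{VI}(Q,A)$.*

(c) *If $A$ is paramonotone and a closed convex set $Q'\subset Q$ meets $\mathrm{VI}(Q,A)$, then $\mathrm{VI}(Q',A)=Q'\cap\mathrm{VI}(Q,A)$.*

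(d) *$v=Ax$ if and only if $\langle v-Az,x-z\rangle\ge0$ for all $z$. If $v\ne Ax$, the inequality fails at $z=x+(v-Ax)/(2\kappa)$.*

*Proof.* Part (a) is classical and implies (b). Part (d) follows from monotonicity and the Lipschitz bound. For (c), let $\bar x\in Q'\cap\mathrm{VI}(Q,A)$ and $x\in\mathrm{VI}(Q',A)$. Applying (b) on $Q'$ and using paramonotonicity, we get $Ax=A\bar x$. Hence $\langle Ax,y-x\rangle=\langle A\bar x,y-\bar x\rangle\ge0$ for all $y\in Q$. The other inclusion is clear. □

A *separation algorithm* for a polyhedron $K$ decides whether a rational point belongs to $K$ and, if not, separates it strictly from $K$.

**Lemma 2.2** (see [13, Sections 6.2, 6.4, and 6.5]). *Let $K\subset\mathbb R^d$ be a polyhedron of complexity at most $\varphi$.*

(a) *$K$ is generated by points and directions of encoding length polynomial in $d$ and $\varphi$. Conversely, such generators give a polynomial bound on the complexity.*

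(b) *Given $\varphi$, separation and linear optimization for $K$ reduce to each other in polynomial time. With either, one can decide in polynomial time whether $K=\emptyset$ and, if not, find affinely independent points of $K$ spanning $\operatorname{aff}K$.*

The barycenter of these points lies in $\operatorname{ri}K$. One can also compute the affine hull of the smallest face containing a given $y\in K$, since it equals $\operatorname{aff}(K\cap(2y-K))$.

The *height* $h(U)\ge0$ of a rational linear subspace $U\subset\mathbb R^d$ is the binary logarithm of the determinant of the lattice $U\cap\mathbb Z^d$. This determinant is the norm of the primitive integer Plücker vector of $U$.

**Lemma 2.3** (see [14, Chapter I] and [15]). *Rational linear subspaces satisfy $h(U^\perp)=h(U)$, $h(U\times U')=h(U)+h(U')$, and*

$$h(U\cap U')+h(U+U')\le h(U)+h(U').\tag{2.1}$$

For a nonempty rational affine subspace $W$, put $\widehat W=\operatorname{span}(W\times\{1\})$ and $h(W)=h(\widehat W)$. We store $W$ as the reduced echelon basis of $\widehat W$. Its entries are ratios of Plücker coordinates, so $h(W)+d$ and the encoding length of $W$ bound each other polynomially.

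Coordinate subspaces have height zero. Hence (2.1) shows that $h(\operatorname{par}W)\le h(W)$, that $h(W+U)\le h(W)+h(U)$ for linear $U$, and that coordinate projections do not increase height. If $W\cap W'\ne\emptyset$, then

$$h(W\cap W')+h\big((\operatorname{par}W)^\perp\cap(\operatorname{par}W')^\perp\big)\le h(W)+h(W').\tag{2.2}$$

Indeed, $\widehat W\cap\widehat{W'}=\widehat{W\cap W'}$, and the section of $\widehat W+\widehat{W'}$ by $\mathbb R^d\times\{0\}$ is $(\operatorname{par}W+\operatorname{par}W')\times\{0\}$.

For a face $Y$ of $K$, we call $K[Y]=Y+N_K(Y)$ a *cell* of $K$. These are the cells of Robinson's normal manifold [16]. They are full-dimensional, and $P_K=P_{\operatorname{aff}Y}$ on $K[Y]$. An *iterated cell* is obtained by passing to a cell any number of times, possibly zero.

**Lemma 2.4.** *Let $D\subset\mathbb R^n$ be a nonempty polytope of complexity at most $\varphi$ with a separation algorithm. Every iterated cell $K$ of $D$ has complexity polynomial in $n$ and $\varphi$. It has a code of polynomial length that permits separation in polynomial time, using the algorithm for $D$. The code of $K[Y]$ is computable in polynomial time from that of $K$ and $\operatorname{aff}Y$. These polynomials do not depend on the number of iterations.*

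*Proof.* For faces $E\subset G$ of $D$, put $U=\operatorname{par}G\cap(\operatorname{par}E)^\perp$ and choose a vertex $a$ of $E$. Define

$$\mathsf T(E,G)=P_U\operatorname{cone}(G-a),\qquad \mathsf N(E,G)=\{u\in U:\langle u,b-a\rangle\le0,\ \forall b\in G\}.$$

These cones span $U$ and are polar to each other in $U$. Their faces are, respectively, $\mathsf T(E,X)$ and $\mathsf N(X,G)$, where $X$ runs over the faces between $E$ and $G$. For each $X$, these two faces are each other's normal cones in $U$. Thus both cones have the same cells in $U$, namely

$$\mathsf T(E,X)+\mathsf N(X,G).\tag{2.3}$$

We claim that every iterated cell has the form

$$K=G_0+M_1+\dots+M_r+M_{r+1},\tag{2.4}$$

where $G_0\subsetneq\dots\subsetneq G_r=D$ are faces, $M_i$ is $\mathsf T(G_{i-1},G_i)$ or $\mathsf N(G_{i-1},G_i)$ for $1\le i\le r$, and $M_{r+1}$ is $\{0\}$ or $(\operatorname{par}D)^\perp$.

This holds for $D$. The sum (2.4) follows an orthogonal decomposition of $\mathbb R^n$, so its cells are formed summand by summand. The cells of $G_0$ in its affine hull are the sets $X+\mathsf N(X,G_0)$, and the last summand has the single cell $(\operatorname{par}D)^\perp$. Together with (2.3), this proves the claim, after zero cones are dropped.

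The code lists the spaces $\operatorname{aff}G_i$ and the type of each summand; note that $r\le n$. The components of $\operatorname{aff}Y$ in the orthogonal decomposition determine the affine hulls of the new faces $X$ by linear algebra. The complexity bound follows from Lemma 2.2(a).

Finally, separation for (2.4) is done summand by summand. For $\mathsf N(E,G)$, it is a linear optimization over $G=D\cap\operatorname{aff}G$. For $\mathsf T(E,G)$, it is a linear optimization over $\mathsf N(E,G)$. So Lemma 2.2(b) is nested only to a bounded depth. □

The lower bounds rest on the following observation.

**Lemma 2.5.** *Let $Q$ be a polytope containing $0$, let $B$ be a matrix with $d$ rows, and let $A(\xi,\eta)=(B^\top\eta,-B\xi)$. Then*

$$\mathrm{VI}(Q\times[-1,1]^d,A)=(Q\cap\ker B)\times\{\eta\in[-1,1]^d:\langle\eta,B\xi'\rangle\ge0,\ \forall\xi'\in Q\}.$$

*Proof.* The variational inequality reads $\langle\eta,B\xi'\rangle\ge\langle\eta',B\xi\rangle$ for all feasible $(\xi',\eta')$. Taking $\xi'=0$ gives $B\xi=0$, and the assertion follows. □

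## 3. Solution Method and Complexity Results

Until Theorem 3.4, the hierarchy is piecewise affine of complexity $L$, and $A$ denotes one of its operators. Every piece of $A$ is monotone, and $\kappa=n2^L$ is a Lipschitz constant of $A$. For a nonempty rational polytope $Q$, put

$$\theta(Q)=\max\{h(\operatorname{aff}X)+h(\operatorname{par}X):X\text{ is a face of }Q\}.$$

Since vertices are faces, the complexity of $Q$ is polynomial in $n$ and $\theta(Q)$. We first use a viscosity net to show that $\theta$ grows only additively.

**Proposition 3.1.** *Let $Q,Q'$ be nonempty rational polytopes.*

(a) *If $Q\cap Q'\ne\emptyset$, then $\theta(Q\cap Q')\le\theta(Q)+\theta(Q')$.*

(b) *$Z=\mathrm{VI}(Q,A)$ is a rational polytope, and $\theta(Z)\le\theta(Q)+\max_\alpha h(\operatorname{gph}\alpha)$, where $\alpha$ runs over the pieces of $A$.*

*Proof.* The affine hull of a face of $Q\cap Q'$ is $\operatorname{aff}X\cap\operatorname{aff}X'$, where $X,X'$ are the smallest faces of $Q,Q'$ containing it. Thus (a) follows from (2.1).

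For (b), note that $Z$ is convex. It is also a finite union of rational polytopes, one for each face $X$ of $Q$ and each region of a piece $\alpha$, defined in that region by $x\in X$ and $-\alpha x\in N_Q(X)$. So $Z$ is a rational polytope.

Fix $u\in\mathbb R^n$. For $s>0$, let $x_s$ solve the variational inequality on $Q$ for $x\mapsto Ax+s(x-u)$. Along some sequence $s\to0$, we have $x_s\to\bar x$, $x_s\in\operatorname{ri}X$, and $Ax_s=\alpha x_s$, with $X$ and $\alpha$ fixed. Then $\alpha x_s+s(x_s-u)\perp\operatorname{par}X$. Put

$$W=\{x\in\operatorname{aff}X:\alpha x\perp\operatorname{par}X\}.\tag{3.1}$$

Passing to the limit gives $\bar x\in Z\cap W$. For $y\in Z\cup W$, monotonicity of $A$ or of $\alpha$ gives $\langle Ax_s,y-x_s\rangle\le0$, and hence $\langle x_s-u,y-x_s\rangle\ge0$. Therefore $P_Zu=\bar x=P_Wu$.

Let $G$ be a face of $Z$. At each point of the full-dimensional cell $Z[G]$, the affine map $P_{\operatorname{aff}G}$ agrees with one of the finitely many affine maps $P_W$. It must therefore equal one of them. Thus $\operatorname{aff}G=W$ for some $W$ of the form (3.1).

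Consider the $n$-dimensional affine space

$$\Gamma=\big(\operatorname{gph}\alpha\cap(\operatorname{aff}X\times\mathbb R^n)\big)+\big(\{0\}\times(\operatorname{par}X)^\perp\big).$$

We have $h(\Gamma)\le h(\operatorname{gph}\alpha)+\theta(Q)$ and $\Gamma\cap(\mathbb R^n\times\{0\})=W\times\{0\}$. Let $R$ be the projection of $\operatorname{par}\Gamma$ onto the second factor, so that $\dim R=n-\dim W$.

Every $(x,v)\in\operatorname{par}\Gamma$ satisfies $\langle x,v\rangle\ge0$, and any vector of $\operatorname{par}W$ may be added to $x$. Hence $R\perp\operatorname{par}W$, and so $R^\perp=\operatorname{par}W$. Now (2.2), applied to $\Gamma$ and $\mathbb R^n\times\{0\}$, gives $h(W)+h(\operatorname{par}W)\le h(\Gamma)$. □

**Proposition 3.2.** *Let $Q\subset C$ be a nonempty rational polytope and $Z=\mathrm{VI}(Q,A)$. Let $X$ be the smallest face of $Q$ containing $Z$.*

(a) *Separation for $Z$ needs one separation and one linear optimization for $Q$, and two evaluations of $A$.*

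(b) *On $Z$, the operator $A$ agrees with an affine map $\ell:\operatorname{aff}Z\to\mathbb R^n$. The set $D=\{x\in C\cap\operatorname{aff}Z:Ax=\ell x\}$ is a polytope. Both $h(\operatorname{gph}\ell)$ and the complexity of $D$ are polynomial in $n,L$, and $\theta(Z)$. Given $\ell$, separation for $D$ needs two evaluations of $A$ and no access to $Q$.*

(c) *$Z=\{x\in X\cap D:-\ell x\in N_Q(X)\}$.*

*Proof.* To prove (a), we may assume that the given point $x$ lies in $Q$. Let $y$ minimize $\langle Ax,\cdot\rangle$ on $Q$, and put $\varepsilon=\langle Ax,x-y\rangle$. If $\varepsilon=0$, then $x\in Z$. Otherwise, let

$$x'=x+\lambda(y-x),\qquad\lambda=\min\Big\{1,\frac{\varepsilon}{2\kappa\|y-x\|^2}\Big\}.$$

The Lipschitz bound and Lemma 2.1(a) give $\langle Ax',x\rangle>\langle Ax',x'\rangle\ge\langle Ax',z\rangle$ for all $z\in Z$.

To prove (b), let $x,y\in Z$. By Lemma 2.1(b), $\langle Ax-Ay,x-y\rangle=0$. For every $z$, the function

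$$\lambda\mapsto\langle(1-\lambda)Ax+\lambda Ay-Az,\ (1-\lambda)x+\lambda y-z\rangle$$

is therefore affine. It is nonnegative at $0$ and $1$, so Lemma 2.1(d) shows that $A$ is affine on $Z$.

For the same reason, $x\mapsto\langle\ell x-Az,x-z\rangle$ is affine on $\operatorname{aff}Z$. By Lemma 2.1(d), the nonnegativity of these functions defines $D$ within $C\cap\operatorname{aff}Z$, and a violated inequality can be written down explicitly. Thus $D$ is convex and has the stated separation algorithm.

The map $\ell$ is determined by the values of $A$ at the vertices of $Z$, and $D$ is a finite union of polytopes, one for each region of $A$. This gives the size bounds by Lemma 2.2(a).

For (c), take $\bar x\in\operatorname{ri}Z\subset\operatorname{ri}X$. If $x\in Z$, then Lemma 2.1(b) shows that $\bar x$ also minimizes $\langle Ax,\cdot\rangle$ on $Q$. Hence $-\ell x\in N_Q(X)$. Conversely, every vector of $N_Q(X)$ is normal to $Q$ at every point of $X$. □

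An *expression* is a formula built from the symbol $C$ by the operations $(Q,Q')\mapsto Q\cap Q'$ and $Q\mapsto\mathrm{VI}(Q,A_p)$. Its size counts all symbols, with repeated subformulas written out in full.

Using Proposition 3.2(a) recursively would multiply the running time at each level, and writing out optimality conditions would double the number of variables. We avoid both by storing a variable and its multiplier in complementary subspaces of one cell.

**Proposition 3.3.** *Let $Q$ be the value of an expression of size $\sigma$. Then $Q$ has complexity polynomial in $n,L$, and $\sigma$. Emptiness, separation, and linear optimization for $Q$ can be solved in time polynomial in these parameters and the length of the query.*

*Proof.* We process the expression from the inside, stopping if an empty set occurs. By Propositions 3.1 and 3.2 and Lemma 2.4, a single polynomial in $n,L,\sigma$ bounds the complexities of all intermediate values, of their polytopes $D$, and of all iterated cells of $C$ and of these $D$. It also bounds every $h(\operatorname{gph}\ell)$.

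We represent each intermediate value as

$$Q=\{x:\ (x,y)\in\Lambda\text{ for some }y\in K\}.\tag{3.2}$$

Here $\Lambda\subset\mathbb R^{n+d}$ is a rational affine space, and $K\subset\mathbb R^d$ is a product of iterated cells of $C$ and of earlier polytopes $D$. Given (3.2), we can optimize over $Q$, and hence separate, without using the representations of earlier values.

For the symbol $C$, take $K=C$ and let $\Lambda$ be the diagonal. For $Q\cap Q'$, take $K\times K'$ and the space $\{(x,y,y'):(x,y)\in\Lambda,\ (x,y')\in\Lambda'\}$. Its height is at most $h(\Lambda)+h(\Lambda')$.

Now let $Z=\mathrm{VI}(Q,A)$. Proposition 3.2 and Lemma 2.2 give $\operatorname{aff}Z$, $\ell$, and $\operatorname{aff}X$. Find a relative interior point $(\bar x,\bar y)$ of $\Lambda\cap(\operatorname{aff}X\times K)$, and let $Y$ be the smallest face of $K$ containing $\bar y$. Then $\bar x\in\operatorname{ri}X$, and every point of that polyhedron has its second component in $Y$. With $\Xi=\operatorname{aff}X\times\operatorname{aff}Y$, put

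$$\Lambda_1=\Lambda\cap\Xi,\qquad\Lambda_2=(\operatorname{par}\Lambda)^\perp\cap(\operatorname{par}\Xi)^\perp.$$

We have

$$\begin{aligned}x\in X&\iff(x,y)\in\Lambda_1\text{ for some }y\in Y,\\-v\in N_Q(X)&\iff(v,w)\in\Lambda_2\text{ for some }w\in N_K(Y).\end{aligned}\tag{3.3}$$

To see the second equivalence, note that $-v\in N_Q(X)$ means that $(-v,0)$ is normal to $\Lambda\cap(\mathbb R^n\times K)$ at $(\bar x,\bar y)$. By the polyhedral sum rule, this normal cone is $(\operatorname{par}\Lambda)^\perp+(\{0\}\times N_K(Y))$. The relations $v\perp\operatorname{par}X$ and $w\perp\operatorname{par}Y$ then hold automatically.

Define

$$\begin{aligned}K_{\rm new}&=K[Y]\times D,\\\Lambda_{\rm new}&=\{(x,y+w,x):(x,y)\in\Lambda_1,\ (v,w)\in\Lambda_2,\ (x,v)\in\operatorname{gph}\ell\}.\end{aligned}$$

A cell of a product is a product of cells, so $K_{\rm new}$ has the required form. For $y\in\operatorname{aff}Y$ and $w\perp\operatorname{par}Y$, we have $y+w\in K[Y]$ if and only if $y\in Y$ and $w\in N_K(Y)$. By (3.3) and Proposition 3.2(c), the new pair represents $Z$.

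By (2.2), $h(\Lambda_1\times\Lambda_2)\le h(\Lambda)+h(\Xi)$. To obtain $\Lambda_{\rm new}$, we impose $(x,v)\in\operatorname{gph}\ell$, define $d+n$ new coordinates by equations of height less than $1$, and project. Therefore

$$h(\Lambda_{\rm new})\le h(\Lambda)+h(\Xi)+h(\operatorname{gph}\ell)+d+n.\tag{3.4}$$

Each symbol adds at most one factor to $K$, so $d\le n\sigma$. Since $\Xi$ is the affine hull of a face of $Q\times K$, the terms added to $h(\Lambda)$ in (3.4) are bounded by a polynomial that does not involve $h(\Lambda)$. Summing over the expression bounds all heights polynomially. Each of the at most $\sigma$ steps nests Lemma 2.2(b) to a bounded depth, so the total time is polynomial. □

**Theorem 3.4.** *There is a deterministic method which, for a piecewise affine hierarchy of complexity $L$ and shape $(\mathcal H,\mathcal G)$, decides whether $S\ne\emptyset$ and, if so, finds the point of least norm in $S$ exactly. Its running time and number of evaluations are polynomial in $m,n,L$, and $\chi$.*

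*Proof.* For a downward closed set $J\subset\mathcal H$, put $S_J=C\cap\bigcap_{q\in J}S_q$. Define an expression $E(J)$ recursively. Start from

$$C\cap\bigcap_{p\text{ maximal in }J\cap\mathcal G}\mathrm{VI}\big(E(\{q:q<p\}),A_p\big).\tag{3.5}$$

Then apply $\mathrm{VI}(\cdot,A_q)$ for all $q\in J\setminus\mathcal G$, in an order compatible with $\mathcal H$.

We claim that $E(J)$ has the value $S_J$ whenever $S_J\ne\emptyset$. By induction on $|J|$, the set (3.5) is $C\cap\bigcap_{p\in J\cap\mathcal G}S_p$. When $q$ is reached, all inequalities below $q$ have been imposed, so the current set $Q$ satisfies $S_J\subset Q\subset C_q$. Lemma 2.1(c) gives $\mathrm{VI}(Q,A_q)=Q\cap S_q$. This proves the claim.

The recursive calls correspond to upper segments of maximal chains of $J\cap\mathcal G$. Distinct maximal chains of $J\cap\mathcal G$ extend to distinct maximal chains of $\mathcal G$. Thus there are at most $1+m\chi$ calls, and $E(J)$ has size $O(m^2\chi)$.

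If the value of $E(\mathcal H)$ is empty, then $S=\emptyset$. Otherwise, compute its point $x$ of least norm by applying Proposition 3.3 to $\mathrm{VI}(E(\mathcal H),I)$. By the claim, $S\ne\emptyset$ if and only if $x\in S$, and then $x$ is the required point.

It remains to test $x\in S_p$ for all $p$, which we do in an order compatible with $\mathcal H$. If the earlier tests succeeded, then $x\in C_p$, so $C_p$ is the value of $E(\{q:q<p\})$. The next test is therefore one linear optimization covered by Proposition 3.3. □

We turn to the lower bounds. Fix a shape with $\chi>m^3$. For $p\in\mathcal G$, let $c(p)$ be the number of maximal chains of $\{q\in\mathcal G:q\le p\}$. Then $c(p)=1$ if $p$ is minimal in $\mathcal G$. Otherwise,

$$c(p)=c(q_1)+\dots+c(q_r),\tag{3.6}$$

where $q_1,\dots,q_r$ are the elements covered by $p$ in $\mathcal G$.

At most $m^3$ maximal chains have fewer than four elements. Choose $p_0<p_1<p_2<p_3$ in $\mathcal G$ with $\nu=c(p_0)$ as large as possible. By (3.6), this can be done in polynomial time. Counting the longer chains by their top four elements gives $\chi\le m^3+m^4\nu$, so

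$$\frac{\chi}{2m^4}\le\nu\le2^m.\tag{3.7}$$

The next result shows that a hierarchy of this shape can iterate a piecewise linear map $\nu$ times, although the map need not be convex or monotone.

**Proposition 3.5.** *Let $\chi>m^3$. Let $\Phi=\psi-\omega:\mathbb R^k\to\mathbb R^k$, where each component of $\psi$ and $\omega$ is a maximum of finitely many rational linear forms. Let $z^0\in[-1,1]^k$ be rational. There is a solvable hierarchy of shape $(\mathcal H,\mathcal G)$ over a box such that the first coordinate $t$ of every solution satisfies*

$$t=1\ \text{ if }\ \Phi^\nu(z^0)_1>0,\qquad t=0\ \text{ if }\ \Phi^\nu(z^0)_1<0.\tag{3.8}$$

*Except at minimal elements of $\mathcal G$, its operators are affine and independent of $\psi$ and $\omega$. At the minimal elements, they may also be chosen affine.*

*Proof.* We first replace $\Phi$ by a convex map. Let the integer $\rho\ge1$ bound the absolute values of all coefficients in $\psi$ and $\omega$. For $x=(z',z'')\in\mathbb R^{2k}$, put $\Delta x=z'-z''$ and

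$$g(x)=\frac1{4k\rho}\Big[\big(\psi(\Delta x),\omega(\Delta x)\big)+\rho\langle\mathbf 1,x\rangle\mathbf 1\Big],$$

where $\mathbf 1$ is the vector of ones. Each component of $g$ is a maximum of linear forms with coefficients in $[0,1/(2k)]$. Thus $g$ preserves the coordinatewise order and maps $[-1,1]^{2k}$ into itself. With $x^0=(z^0,0)$, positive homogeneity gives

$$\Delta g^j(x^0)=(4k\rho)^{-j}\Phi^j(z^0).\tag{3.9}$$

For $R,R'\subset\mathbb R^{2k}\times\mathbb R^{2k}$, let $R\circ R'$ be the set of pairs $(x,z)$ such that $(x,y)\in R$ and $(y,z)\in R'$ for some $y$. Introduce the symmetric pairing $[(a,b),(x,y)]=\langle b,y\rangle-\langle a,x\rangle$, and put

$$R^\dagger=\{\zeta:[\zeta,\zeta']\ge0,\ \forall\zeta'\in R\}.$$

For polyhedral cones, $R^{\dagger\dagger}=R$ and $(R\circ R')^\dagger=R^\dagger\circ R'^\dagger$. To see the second identity, apply Farkas' lemma. It shows that $(a,a')\in(R\circ R')^\dagger$ if and only if, for some $b$, the form $\langle a',z\rangle-\langle a,x\rangle+\langle b,y-y'\rangle$ is nonnegative for all $(x,y)\in R$ and $(y',z)\in R'$.

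Let $R_j=\{(x,y):y\ge g^j(x)\}$. Since $R_1$ is a polyhedral cone and $g$ preserves order, all $R_j$ are polyhedral cones, and

$$R_i\circ R_j=R_{i+j},\qquad R_i^\dagger\circ R_j^\dagger=R_{i+j}^\dagger.\tag{3.10}$$

*Variables.* Give each $p\in\mathcal G$ with $p\le p_0$ its own block

$$\eta_p=(a_0,\dots,a_r,b_0,\dots,b_r),\qquad a_i,b_i\in[-1,1]^{2k}.$$

Here $r$ is as in (3.6), and $r=1$ for minimal $p$. Write $\eta_p^+=(a_0,a_r)$ and $\eta_p^-=(b_0,b_r)$. There is one more variable, $t\in[0,1]$, and $C$ is the product of the ranges of all variables. Operators and components of operators not specified below are zero. A zero operator is paramonotone and imposes no condition.

We define the operators so that

$$S_p=C_p\cap\{B_p\xi_p=0\}\cap\{\eta_p\in Y_p\},\tag{3.11}$$

with $B_p$ and $\xi_p$ specified below, where $Y_p$ is a polyhedral cone satisfying

$$\{(\eta^+,\eta^-):\eta\in Y_p\}=R_{c(p)}\times R_{c(p)}^\dagger.\tag{3.12}$$

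*Minimal elements.* Here $C_p=C$, and we put $Y_p=R_1\times R_1^\dagger$. Either of two choices gives (3.11).

(i) Let $A_p=I-P_{Y_p}$ on the block $\eta_p$. This is the gradient of half the squared distance to $Y_p$. The equation $B_p\xi_p=0$ is then absent.

(ii) Write $Y_p=\{\eta:B_p^\top\eta\ge0\}$. Add a private block $\xi_p$ with coordinates in $[0,1]$, and use the skew-symmetric operator of Lemma 2.5.

*Other elements $p\le p_0$ of $\mathcal G$.* Let $\xi_p=(\eta_{q_1},\dots,\eta_{q_r})$. Use the operator of Lemma 2.5 on $(\xi_p,\eta_p)$, with $B_p$ defined by

$$\langle\eta_p,B_p\xi_p\rangle=\sum_{i=1}^r\Big(\big[(a_{i-1},a_i),\eta_{q_i}^-\big]+\big[(b_{i-1},b_i),\eta_{q_i}^+\big]\Big).$$

By induction, $C_p$ is defined within $C$ by the conditions $B_q\xi_q=0$ and $\eta_q\in Y_q$ for $q<p$ in $\mathcal G$. No block $\eta_{q_i}$ occurs in such a $\xi_q$, because that would give $q_i<q<p$. The block $\eta_p$ does not occur either.

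Hence $C_p$ is the product of the cones $Y_{q_i}$ intersected with their cubes, the cube of $\eta_p$, and a polytope containing $0$ in the other variables. Lemma 2.5 and (3.12) for the $q_i$ give (3.11) with

$$Y_p=\{\eta_p:(a_{i-1},a_i)\in R_{c(q_i)},\ (b_{i-1},b_i)\in R_{c(q_i)}^\dagger,\ 1\le i\le r\}.$$

Now (3.12) for $p$ follows from (3.6) and (3.10).

*The last three levels.* From now on, $a_i,b_i$ denote the variables of $\eta_{p_0}$. We have $C_{p_i}=S_{p_{i-1}}$ for $i=1,2,3$, and $S=S_{p_3}$. Since the orbit of $x^0$ under $g$ stays in the cube, $S_{p_0}$ contains a point with $a_0=x^0$ and $a_r=g^\nu(x^0)$. Every point of $S_{p_0}$ satisfies $a_r\ge g^\nu(a_0)$.

Let $A_{p_1}$ be the gradient of $\frac12\|a_0-x^0\|^2$, which forces $a_0=x^0$. Let $A_{p_2}$ be the gradient of $\langle\mathbf 1,a_r\rangle$, which then forces $a_r=g^\nu(x^0)$.

Finally, write $(\Delta a_r)_1=\langle e,a_r\rangle$, and let $A_{p_3}$ be the skew-symmetric map $(a_r,t)\mapsto(te,-\langle e,a_r\rangle)$. Since $a_r$ is constant on $S_{p_2}$, the last inequality reads

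$$\langle e,a_r\rangle(t-t')\ge0,\qquad\forall t'\in[0,1].$$

It is solvable, and (3.9) gives (3.8). □

**Theorem 3.6.** *There is an absolute constant $c$ with the following property. For every shape with $\chi>m^3$, there is a finite family of solvable piecewise affine hierarchies of that shape, with $n,L\le m^c$, such that any randomized method which returns, with probability at least $2/3$ on each member, a point within distance $1/3$ of $S$ makes at least $\chi/(cm^7)$ evaluations in the worst case. The method may query arbitrary real points and use unlimited computation.*

*Proof.* Let $k=2m+4$, and let $\pi$ map $\{\pm1\}^k$ into itself. Define $\psi_i(z)$ as the maximum of $\langle u,z\rangle$ over those $u\in\{0,\pm1\}^k$ that have a zero entry or satisfy $\pi(u)_i=1$. Define $\omega_i$ in the same way with $\pi(u)_i=-1$.

Put $\varepsilon=\min_j|z_j|$. The vectors with a zero entry give the maximum $\|z\|_1-\varepsilon$. This is exceeded only when $\varepsilon>0$ and $u=\operatorname{sign}z$, which gives $\|z\|_1$. Hence $\Phi=\pi$ on $\{\pm1\}^k$. Moreover, one value of $\pi$ determines a maximizing form for every component at any given $z$. So one value of $\pi$ suffices to separate a real point from $R_1$.

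Apply Proposition 3.5 with $z^0=\mathbf 1$, $\rho=1$, and choice (i). The projection $P_{Y_p}$ is linear on each cell of $Y_p$, so $n$ and $L$ are polynomial in $m$.

We show that each evaluation can be answered from $O(k^3)$ values of $\pi$. The cone $R_1^\dagger$ is a reflection of the polar of $R_1$, so by Moreau's decomposition it suffices to compute $P_{R_1}\zeta$. This point is the projection of $\zeta$ onto a subspace defined by at most $4k$ equations from a known list of $2k3^k$. There are thus $2^{O(k^2)}$ candidates.

By the centerpoint theorem [17, Section 1.4], there is a point $y$ such that every closed half-space containing $y$ contains at least a fraction $1/(4k+1)$ of the remaining candidates. If $y\notin R_1$, discard the candidates in a closed half-space containing $y$ and disjoint from $R_1$. If $y\in R_1$, record $y$ and discard all candidates $y'$ with $\langle y-\zeta,y'-y\rangle\ge0$. The projection can be discarded only when it is recorded. After $O(k^3)$ steps no candidate remains, and the recorded point nearest to $\zeta$ is $P_{R_1}\zeta$.

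By (3.8), a point within $1/3$ of $S$ determines $\pi^\nu(\mathbf 1)_1$. It remains to show that this requires $\nu$ values of $\pi$. Let $v_0=\mathbf 1$, and choose $v_1,\dots,v_\nu$ independently and uniformly in $\{\pm1\}^k$. If $v_0,\dots,v_\nu$ are distinct, put $\pi(v_j)=v_{j+1}$ for $j<\nu$. Let all other values of $\pi$ be $v_0$.

Compare $\pi$ with an oracle that starts with only $v_0$ disclosed. It answers a query at a disclosed $v_j$ by disclosing $v_{j+1}$, and it answers every other query with $v_0$. The undisclosed points remain independent and uniform. After fewer than $\nu$ queries, $v_\nu$ is undisclosed, so its first coordinate is guessed with probability $1/2$.

The two oracles agree unless two of the $v_j$ coincide or a query hits an undisclosed point. This has probability at most $2\nu^22^{-k}\le1/8$. The average success probability is therefore at most $5/8<2/3$. Thus $\Omega(\nu/k^3)$ evaluations are needed, and (3.7) completes the proof. □

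The next theorem shows that the difficulty persists when all data are given explicitly.

**Theorem 3.7.** *For every deterministic multitape Turing machine $\mathcal A$, there is a constant $c$ with the following property. For every shape with $\chi>m^3$, there is a solvable affine hierarchy of that shape over a box, of encoding length at most $m^c$, on which $\mathcal A$ does not return a point within distance $1/3$ of $S$ in fewer than $\chi/m^c$ steps.*

*Proof.* We first encode an arbitrary deterministic multitape machine $\mathcal M$, in the manner of [18]. Let its alphabet be $\{0,\dots,b-1\}$, with blank $0$. Regard each tape as two stacks, and code a stack $w_1w_2\cdots$ by $\sum_j2w_j(2b)^{-j}$. If the top symbol is $i$, this number lies in $[2i/(2b),(2i+1)/(2b)]$. Code the states in the first coordinate by distinct rationals in $[-1,1]$, positive for the accepting state and negative for all others. Halting configurations stay fixed.

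The configurations then lie in finitely many disjoint compact rational boxes, indexed by the state and the top symbols. On the $j$th box, one step of $\mathcal M$ is a rational affine map $\alpha_j$. Let $d_j$ be the $\ell_1$ distance to that box. For a large integer $\beta$, the function

$$\max_j\big((\alpha_j)_i-\beta d_j\big)=\max_j\Big((\alpha_j)_i+\beta\sum_{l\ne j}d_l\Big)-\beta\sum_ld_l$$

equals $(\alpha_j)_i$ on the $j$th box. Both terms on the right are maxima of affine functions. Appending a coordinate that stays equal to $1$ turns these into linear forms. We obtain a map $\Phi=\psi-\omega$ that performs one step of $\mathcal M$.

Apply Proposition 3.5 with choice (ii), taking for $z^0$ the initial configuration on an input $w$. This gives a solvable affine hierarchy $\mathcal I(\mathcal M,w)$ of the given shape, all of whose solutions satisfy

$$t=\begin{cases}1,&\text{if }\mathcal M\text{ accepts }w\text{ within }\nu\text{ steps},\\0,&\text{otherwise}.\end{cases}\tag{3.13}$$

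The inequalities defining $R_1$ and $R_1^\dagger$ are computable from $\mathcal M$ alone. Hence the construction is effective, and for fixed $\mathcal M$ it takes time polynomial in $m$ and $|w|$.

Now define a machine $\mathcal D$. Its input $w$ consists of a shape and the description of a machine $\mathcal M$. It constructs $\mathcal I(\mathcal M,w)$ and runs $\mathcal A$ on it, using separate tapes. It accepts if and only if the first coordinate of the output is less than $1/2$.

Let $w$ consist of the given shape and the description of $\mathcal D$ itself. Suppose that $\mathcal A$ returns a point within $1/3$ of $S$ on $\mathcal I(\mathcal D,w)$ in $s\ge1$ steps. For a constant $c_0$ depending only on $\mathcal A$, this hierarchy has encoding length at most $m^{c_0}$, and $\mathcal D$ halts on $w$ within $m^{c_0}s$ steps.

Put $c=c_0+5$. If $s<\chi/m^c$, then (3.7) shows that $\mathcal D$ halts within $\nu$ steps. By (3.13), it accepts if and only if $t=1$. By its definition, it accepts if and only if $t=0$. This is a contradiction. □

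**Corollary 3.8.** *For an arbitrary class $\mathfrak S$ of shapes, the following are equivalent.*

(a) *$\chi$ is bounded on $\mathfrak S$ by a polynomial in $m$.*

(b) *Piecewise affine hierarchies with shapes in $\mathfrak S$ can be solved exactly in deterministic time polynomial in $m,n,L$.*

(c) *For the solvable ones among them, a point within $1/3$ of $S$ can be found with probability at least $2/3$ from a number of evaluations polynomial in $m,n,L$.*

(d) *For solvable affine hierarchies over boxes with shapes in $\mathfrak S$, a point within $1/3$ of $S$ can be found in deterministic polynomial time.*

*Proof.* By Theorem 3.4, (a) implies (b), which implies (c) and (d). Theorems 3.6 and 3.7 show that each of (c) and (d) implies (a). □

**Corollary 3.9.** *For affine hierarchies (1.5) over a box, with the number of levels part of the input, it is EXPTIME-complete to decide whether the solution of least norm exists and has first coordinate greater than $1/2$. Hardness holds even for solvable instances in which this coordinate is identically $0$ or identically $1$ on the solution set.*

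*Proof.* Membership follows from Theorem 3.4. Let $\mathcal M$ decide a language in time $2^{\operatorname{poly}(|w|)}$. For $j$ levels, $m=2j$ and $\chi=2^j$. By (3.7), a value of $j$ polynomial in $|w|$ makes $\nu$ exceed the running time of $\mathcal M$. By (3.13), $w\mapsto\mathcal I(\mathcal M,w)$ is the required reduction. □

*Remark 3.10.* Our results relate to earlier work as follows.

(a) The levels of (1.2) are paramonotone, so they do not contribute to $\chi$. For rational piecewise affine data, any partial order of such levels is tractable, with no qualification condition. The convergence theorems of [3, 5] hold for general nonlinear mappings in Hilbert space, which Theorem 3.4 does not cover.

(b) The lower bounds concern the distance to the exact solution set. They do not conflict with rates for approximate optimality conditions such as those in [7, 8]. Our upper and lower bounds match only up to a polynomial, and we do not determine the best exponent of $\chi$.

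(c) The decision problem for $k$-level linear programming is $\Sigma_{k-1}^p$-complete [19, 20]. There the lower levels depend on upper-level decisions, and the feasible sets are nonconvex. In (1.3), every feasible set and solution set of a piecewise affine hierarchy is a convex polytope.

(d) The closest hardness result known to us is the PSPACE-hardness of hierarchically specified linear programs [21], whose input format allows subprograms to be copied. Problem (1.3) has no such instruction. In Proposition 3.5, copies arise because incomparable skew-symmetric inequalities act on the same lower solution set.

(e) Several devices are borrowed. The cut in Proposition 3.2(a) is of the extragradient type used in [10]. The limit of the viscosity net in Proposition 3.1 is the classical Tikhonov argument; see [11]. Representing signed numbers as differences, so that a computation becomes order-preserving, is used for semidefinite programming in [22].
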